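# Robust Inference via Random Deletion: Convex Classes, Arbitrary Norms and Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of giving up Gaussian errors in two problems of regression inference. The first is a confidence interval for a linear functional over a convex class of regression functions. The second is a confidence ball, in an arbitrary norm, for coefficients of a linear model. The errors are only assumed to be independent and centered, with a known bound on their variances. Nothing is assumed about the distribution of the covariates. We show that any accuracy attainable at a level $\alpha\in[e^{-n},1/4]$ from $n$ observations with Gaussian errors is attainable under finite variance from $Cn$ observations in the first problem, and from $Cn\log^2 n$ in the second. The constant $C$ is absolute. The main tool is a statistic built from Huber fits along a random deletion of the sample. On every fixed design, its error probability is controlled by a Bernoulli multiplier bootstrap of the Gaussian problem.

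## 1 Introduction

Most optimality theory for confidence sets is derived under Gaussian errors, while data in finance, genomics and economics often have few finite moments. For a mean, Catoni (2012) showed that little is lost: a bound on the variance suffices to reproduce the Gaussian confidence interval, down to exponentially small levels. See also Devroye et al. (2016).

For regression, Chen and Zhou (2020) combined adaptive Huber regression (Sun, Zhou and Fan, 2020) with the multiplier bootstrap. With $d$ sub-Gaussian covariates and errors having four moments, their coverage error vanishes when $d^3=o(n)$. Their work raises a more basic question: can heavy tails make inference in regression substantially harder than it is under normality? We study this question with no condition on the design, first for a single quantity and then for many quantities at once.

### 1.1 Confidence intervals

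Consider the model
$$
Y_i=f^*(X_i)+\varepsilon_i,\qquad i=1,\dots,N,\tag{1.1}
$$
where $f^*$ belongs to a convex class $\mathcal F$, and let $L$ be a linear functional. Examples of $Lf^*$ include a coefficient in the presence of any number of nuisance covariates, the value at a point of a monotone or Lipschitz function, and the jump in a regression discontinuity design.

Under Gaussian errors, the optimal length of an honest interval is determined by a modulus of continuity (Donoho, 1994). Armstrong and Kolesár (2018) developed this theory for econometric models, and treated non-Gaussian errors asymptotically. Juditsky and Nemirovski (2009) obtained finite-sample analogues for certain exponential families. For a location parameter under a moment constraint, van Parys and Zwart (2026) found the exact error exponent.

Two standard approaches fall short in general. Taking a median over subsamples can multiply the required sample size by $\log(1/\alpha)$, since each subsample must identify $Lf^*$. Truncating residuals requires a pilot estimate of each $f^*(X_i)$, and an accurate one need not exist. For instance, suppose that we observe noisy differences along the edges of a sparse graph. The difference between two vertices joined by many long paths can be well determined, although no edge on those paths is well predicted by the other observations.

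Our method uses no pilot estimate. On every fixed design, it competes with the best Gaussian procedure applied to a random fraction of the sample (Theorem 2.2). For independent and identically distributed (IID) covariates, heavy tails therefore cost at most a constant factor in sample size (Theorem 2.3).

### 1.2 Simultaneous inference

Simultaneous intervals for a family of contrasts form a ball in the seminorm defined by that family. Every seminorm arises in this way, so simultaneous inference leads to arbitrary norms.

Robust regression has mostly been studied for the prediction norm, under moment or small-ball conditions on the covariates (Audibert and Catoni, 2011; Hsu and Sabato, 2016; Lecué and Lerasle, 2020). Mourtada, Vaškevičius and Zhivotovskiy (2021) dispense with such conditions, but they bound $\mathbb E(Y^2\mid X)$ and use a nonlinear predictor. The closest work is El Hanchi, Maddison and Erdogdu (2024). They compute the Gaussian minimax quantile risk for every design distribution. Under finite variance, they match it for squared prediction error when the covariates have four moments and the sample is large enough to control the Gram matrix.

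General norms are delicate even for a mean vector and a fixed level. The bounds of Lugosi and Mendelson (2019) involve a Rademacher average, which under heavy tails can far exceed the Gaussian width. Bartl and Mendelson (2025) reach the Gaussian width by generic chaining, under regularity assumptions.

Theorem 3.1 treats every norm and every design distribution, at exponentially small levels and with nuisance parameters that need not be identifiable. It shows that heavy tails cost at most a factor $C\log^2n$ in sample size.

### 1.3 Organization of the paper

Section 2 introduces random deletion and treats convex classes. Section 3 treats arbitrary norms, and Section 4 discusses limitations. The proofs are in the appendices.

### 1.4 Notation

We write $[N]=\{1,\dots,N\}$, and $\bar\Phi$ for the standard normal tail function. The vector $g$ is standard Gaussian. For symmetric matrices, $\preceq$ is the positive semidefinite order and $A_+$ is the positive part of $A$. The letters $C$, $C_1$, $c_0$ denote positive absolute constants, and $C$ may change from line to line. Throughout, $t=\log(1/\alpha)$.

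Let $U_1,\dots,U_N$ be IID uniform on $(0,1)$ and independent of the data, and put
$$
T_p=\{i:U_i\le p\}.
$$
Thus $T_p$ is the subsample retained by Bernoulli multipliers with mean $p$. We use $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation over the $U_i$ given the data.

## 2 Robust confidence intervals over convex classes

### 2.1 Preliminaries

**Condition 2.1.** Given the design $(X_1,\dots,X_N)$, the errors are independent, with mean zero and variance at most $\sigma^2$.

The errors may be skewed and heteroscedastic. We take the bound $\sigma$ to be known. Without information of this kind, no bounded honest interval exists even for a mean (Bahadur and Savage, 1956; Hammouda, Minsker and Ndaoud, 2026). After rescaling, $\sigma=1$. By *Gaussian errors* we mean IID $\mathcal N(0,1)$ errors.

**Definition 2.1.** Fix a design and a class of error distributions. A radius $\rho>0$ is *attainable at level $\alpha$* if some estimator is within distance $\rho$ of the target with conditional probability at least $1-\alpha$, for every regression function in the model and every error distribution in the class.

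For the target $Lf^*$ and a set $T\subseteq[N]$, define
$$
\mathcal C_\rho=\Big\{\tfrac12\big(f(X_i)-f'(X_i)\big)_{i\le N}: f,f'\in\mathcal F,\ Lf-Lf'>2\rho\Big\},\qquad
D_T(\rho)=\inf_{v\in\mathcal C_\rho}\sum_{i\in T}v_i^2 .
$$
The set $\mathcal C_\rho$ is convex, and $D_T$ is an inverse form of Donoho's modulus. If $\mathcal C_\rho$ is empty, a constant estimator has error at most $\rho$, and we set $D_T(\rho)=\infty$.

Let $\pi^{\rm G}_T(\rho)$ be the minimax probability of an error larger than $\rho$, using the observations in $T$, under Gaussian errors. Let $\pi^{\rm V}_T(\rho)$ be the same quantity under Condition 2.1. Testing $f$ against $f'$ gives
$$
\pi_T^{\rm G}(\rho)\ge\bar\Phi\big(D_T(\rho)^{1/2}\big)\ge\tfrac14e^{-D_T(\rho)}.\tag{2.1}
$$
The second inequality is the Cauchy–Schwarz inequality applied to $\frac12=\mathbb E[1\{Z>x\}e^{xZ-x^2/2}]$, where $Z\sim\mathcal N(0,1)$.

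### 2.2 Random deletion

The Huber loss is $\ell_\tau(x)=x^2/2$ for $|x|\le\tau$, and $\ell_\tau(x)=\tau|x|-\tau^2/2$ otherwise. Write $\psi_\tau=\ell_\tau'$.

Let $\mathcal C\subseteq\mathbb R^N$ be nonempty and convex. For $T\subseteq[N]$, set
$$
H(T)=\inf_{v\in\mathcal C}\sum_{i\in T}\ell_\tau(v_i).
$$
The infimum is attained at some $w(T)$ in the closure of the projection of $\mathcal C$ on $\mathbb R^T$. Put $c_i(T)=\psi_\tau(w_i(T))$ and $q(x)=1+x+x^2/2$. Define positive polynomials in a residual vector $r\in\mathbb R^N$ by $F_\emptyset=1$ and
$$
F_T(r)=\frac{\sum_{i\in T}q\big(c_i(T)r_i\big)\,F_{T\setminus\{i\}}(r)}{\sum_{i\in T}\big(1+c_i(T)w_i(T)\big)},\qquad F=F_{[N]}.\tag{2.2}
$$

The recursion averages over all orders in which the observations can be deleted. Each residual enters once, at the moment of its deletion, with a weight fitted on the design points still present.

**Algorithm 1 (Robust confidence interval).** The inputs are the data, the radius $\rho$ and the robustification parameter $\tau$.

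1. Form $F$ from (2.2) with $\mathcal C=\mathcal C_\rho$.
2. Retain each $f\in\mathcal F$ whose residual vector $r=(Y_i-f(X_i))_{i\le N}$ satisfies $F(r)<1$ and $F(-r)<1$.
3. Let $\hat L$ be the midpoint of the range of $L$ over the retained functions, or $0$ if there are none. Output $[\hat L-\rho,\hat L+\rho]$.

The quadratic $q$ comes from Catoni (2012). A product inequality between two such quadratics also underlies van Parys and Zwart (2026). Separating convex hypotheses at their closest pair is classical (Donoho, 1994; Goldenshluger, Juditsky and Nemirovski, 2015). The sequential refitting is reminiscent of recursive residuals (Brown, Durbin and Evans, 1975).

### 2.3 Theoretical results

**Theorem 2.1.** *For every nonempty convex $\mathcal C\subseteq\mathbb R^N$ and every $\tau>0$, the following hold.*

*(i) If $(r+r')/2\in\mathcal C$, then $F(r)F(r')\ge1$.*

*(ii) Under Condition 2.1,*
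$$
\mathbb E F(\varepsilon)\le\mathbb E^*\exp\Big\{-\frac{1}{1+\tau^2/2}\int_0^1H(T_p)\,\frac{dp}{p}\Big\}.\tag{2.3}
$$

Part (i) holds for all of $\mathcal C$ at once. This is why no entropy or boundedness condition on $\mathcal F$ is needed.

**Remark 2.1 (Convex hypotheses).** Let $\mathcal F_0,\mathcal F_1\subseteq\mathbb R^N$ be convex sets of mean vectors, and take $\mathcal C=(\mathcal F_1-\mathcal F_0)/2$. Accept $\mathcal F_0$ if $F(Y-f)<1$ for some $f\in\mathcal F_0$. A false rejection forces $F(\varepsilon)\ge1$. By (i), a false acceptance forces $F(-\varepsilon)>1$. Both error probabilities are therefore bounded by the right side of (2.3).

**Remark 2.2 (The constant).** For a common mean and $\tau=\rho$, the right side of (2.3) equals $\{1-\rho^2/(2+2\rho^2)\}^N$. This is at most $e^{-t}$ for $\rho^2=2t/(N-2t)$. Theorem 2.1 thus recovers Catoni's radius, including the sharp factor $\sqrt2$.

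For $p\in(0,1)$, let
$$
a=-\log\sqrt p,\qquad b=-\log(1-\sqrt p),\qquad K_p=\max\big\{1,\ \sqrt{3/a},\ 3\sqrt b/a\big\}.
$$
In particular, $K_{1/4}<4$.

**Theorem 2.2 (Fixed design).** *Assume Condition 2.1. For every design, convex class $\mathcal F$, linear functional $L$, radius $\rho>0$ and $p\in(0,1)$, Algorithm 1 with $\tau=1$ satisfies*
$$
\mathbb P\big(|\hat L-Lf^*|>\rho\big)\le2\,\mathbb E^*\exp\{-D_{T_p}(\rho)/K_p^2\}.\tag{2.4}
$$
*Consequently,*
$$
\pi^{\rm V}_{[N]}(K_p\rho)\le8\,\mathbb E^*\pi^{\rm G}_{T_p}(\rho).\tag{2.5}
$$

The right side of (2.4) involves only the design and the multipliers. Any $\rho$ that makes it at most $\alpha$ gives finite-sample coverage of at least $1-\alpha$.

**Theorem 2.3 (Random design).** *Let $X_1,X_2,\dots$ be IID from any distribution, and let $e^{-n}\le\alpha\le1/4$. Suppose that, with probability at least $1-\alpha$, the radius $\rho$ for $Lf^*$ is attainable at level $\alpha$ on $(X_1,\dots,X_n)$ under Gaussian errors. If*
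$$
N\ge Cn,
$$
*then, with probability at least $1-\alpha^3$, the same radius is attainable at level $\alpha^3$ on $(X_1,\dots,X_N)$ under Condition 2.1. Algorithm 1 with $\tau=1$ attains it.*

**Remark 2.3 (Sample size and range of levels).** Neither the extra observations nor the restriction on $\alpha$ can be dropped. Let $Y_i=X_i\beta^*+\varepsilon_i$ with $X_i\in\{0,1\}$, and let $n_1$ be the number of ones. Under Gaussian errors, the radius $\sqrt{2t/n_1}$ is attainable.

For $x>\rho$, consider the two laws that put mass $1/(1+x^2)$ at zero and the remaining mass at $(1+x^2)/x$ or at $-(1+x^2)/x$. They have variance one and means $\pm x$, and both can produce a sample of zeros. Hence attainability under Condition 2.1 requires
$$
(1+\rho^2)^{n_1}\ge1/(2\alpha).
$$

If $\mathbb P(X_i=0)=\alpha^{1/n}$, the hypothesis of Theorem 2.3 holds with $\rho^2=2\log(1/\alpha)$. For $N=n$, however, $\mathbb P(n_1\le1)>\alpha$, so finite variance forces $\rho^2\ge1/(2\alpha)-1$.

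If instead $X_i\equiv1$, matching the Gaussian radius requires $N\ge(t-\log2)/\log(1+2t/n)$. This is not $O(n)$ when $t/n\to\infty$.

## 3 Simultaneous inference in an arbitrary norm

Consider the linear model
$$
Y_i=X_i^\top\theta^*+\varepsilon_i,\qquad\theta^*=(\beta^*,\gamma^*)\in\mathbb R^d\times\mathbb R^{d'}.\tag{3.1}
$$
The target is $\beta^*$, and the error is measured in a norm $\|\cdot\|$ on $\mathbb R^d$. The nuisance dimension $d'\ge0$ is unrestricted and may exceed the sample size. After a change of basis, this covers every nonzero seminorm of $\theta$.

**Theorem 3.1.** *Let $\|\cdot\|$ be any norm, let $X_1,X_2,\dots$ be IID from any distribution on $\mathbb R^{d+d'}$, and let $e^{-n}\le\alpha\le1/4$. Suppose that, with probability at least $1-\alpha$, the radius $\rho$ for $\beta^*$ is attainable at level $\alpha$ on $(X_1,\dots,X_n)$ under Gaussian errors. If*
$$
N\ge Cn\log^2n,
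$$
*then, with probability at least $1-\alpha^3$, the same radius is attainable at level $\alpha^3$ on $(X_1,\dots,X_N)$ under Condition 2.1.*

**Remark 3.1 (Comparison with least squares).** Suppose that least squares with $n$ observations and Gaussian errors has error larger than $\rho$ with unconditional probability at most $\delta\in[e^{-n},1/16]$. Designs on which $\beta^*$ is not identifiable count as failures. By Markov's inequality, the hypothesis holds with $\alpha=\sqrt\delta$. The two failure probabilities in the conclusion then sum to $2\delta^{3/2}\le\delta$.

**Remark 3.2 (Many hypotheses).** Take $\|\beta\|=\max_j|u_j^\top\beta|$. Theorem 3.1 then gives simultaneous intervals with the optimal Gaussian common width, which accounts for the correlation among the contrasts. The number of contrasts does not enter the factor $C\log^2 n$.

For $m$ responses sharing one design, as in Chen and Zhou (2020), one can instead apply Theorem 2.3 at level $\alpha/m$. This allows $\log m$ to be of order $n$, with arbitrary dependence across responses.

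The proof of Theorem 3.1 has to overcome the following difficulty. Chaining needs confidence levels far smaller than $\alpha$, and a typical design need not support such levels for individual contrasts. We proceed in three stages.

1. We find a deterministic Euclidean structure that the random information matrix dominates, except in $O(t)$ directions.
2. We use the Park–Pham theorem to show that this domination survives the deletion of the outliers of any two plausible residual vectors. Random deletion then gives sub-Gaussian bounds at all chaining levels together.
3. We enumerate the exceptional directions and $O(t)$ exceptional errors. This gives a finite list of candidates, from which Theorem 2.2 selects one.

## 4 Discussion

We have compared finite-variance errors with Gaussian errors without any condition on the design distribution. For linear functionals over convex classes, the cost in sample size is a constant factor. For arbitrary norms it is at most $C\log^2n$. We do not know whether any logarithm is necessary. The square arises because the Park–Pham theorem leads us to treat residuals up to order $\log n$ as inliers.

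The results concern what is statistically possible. The recursion (2.2) runs over all subsets of the sample, and we do not give a polynomial-time algorithm. Unlike the bootstrap sets of Chen and Zhou (2020), our sets are conservative and require a bound on the variance.

## Appendix A. Notations and preliminaries

### A.1 Notations and known results

A statement about designs holds "with probability at least $1-\alpha$" if it holds on a measurable set of at least that probability. We call an $n$-point design *regular* if it belongs to the set provided by the hypothesis of the theorem being proved. Note that $\log4\le t\le n$, so $n\ge2$.

Since $\bar\Phi^{-1}(1/4)^2>0.45$ and $\bar\Phi(x)\ge e^{-x^2}/4$ for $x\ge 0$,
$$
\bar\Phi(x)\le\alpha\quad\Longrightarrow\quad x^2\ge\max\{0.45,\ t-\log4\}\ge t/5.\tag{A.1}
$$

A family of sets is *increasing* if it is closed under taking supersets. Besides John's ellipsoid theorem, Anderson's inequality and Gaussian concentration, we use the following results.

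**(R1) Majorizing measures** (Talagrand, 2021, Chapter 2). For every finite $\mathcal N\subset\mathbb R^d$ there are subsets $\mathcal N_\ell$ with $|\mathcal N_\ell|\le2^{2^\ell}$, equal to $\mathcal N$ for large $\ell$, such that
$$
\max_{u\in\mathcal N}\sum_{\ell\ge0}2^{\ell/2}\min_{u'\in\mathcal N_\ell}\|u-u'\|_2\le C\,\mathbb E\max_{u\in\mathcal N}u^\top g .
$$

**(R2) Expectation thresholds** (Park and Pham, 2024). There is an absolute constant $K_0\ge1$ with the following property. Let $\mathcal B$ be an increasing family of subsets of $[N]$, $N\ge2$, that contains a uniformly random subset with probability less than $1/2$. Then there is a family $\mathcal S$ such that every member of $\mathcal B$ contains a member of $\mathcal S$, and
$$
\sum_{S\in\mathcal S}(K_0\log N)^{-|S|}\le1/2 .
$$

**(R3) Matrix Chernoff bound** (Tropp, 2012). Let $Z_j$ be independent $d\times d$ matrices with $0\preceq Z_j\preceq I$ and $\sum_j\mathbb EZ_j\succeq\mu I$. Then $\mathbb P\{\lambda_{\min}(\sum_jZ_j)\le\mu/2\}\le de^{-\mu/8}$.

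### A.2 Technical lemmas

Split $32nk$ indices into blocks $B_1,\dots,B_k$ of size $32n$. By the Chernoff bound,
$$
\mathbb P^*(|T_p\cap B_j|<n)\le e^{-9n/8}\le\alpha\qquad\text{for }p\ge1/8.\tag{A.2}
$$
Let $\kappa(T)$ count the blocks for which $T\cap B_j$ has at least $n$ elements, the first $n$ of which form a regular design.

**Lemma A.1.** *With probability at least $1-e^{-c_0kt}$ over the design,*
$$
\mathbb E^*\exp\{-t\,\kappa(T_{1/4})/1280\}\le e^{-c_0kt}.
$$

*Proof.* Under the joint law of the design and the multipliers, the blocks are counted independently. Each is counted with probability at least $1-2\alpha\ge1-\sqrt\alpha$. The unconditional expectation is therefore at most $h(\alpha)^k$, where
$$
h(\alpha)=\sqrt\alpha+(1-\sqrt\alpha)\,\alpha^{1/1280}.
$$
The ratio $\log h(\alpha)/\log\alpha$ is positive and continuous on $(0,1/4]$, and tends to $1/1280$ as $\alpha\to0$. Hence it is at least some $2c_0>0$. Markov's inequality completes the proof. ∎

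**Lemma A.2.** *Let $f(x_1,\dots,x_N)$ be a bounded measurable function of $N$ vectors. Suppose that replacing any one argument by $0$ increases $f$ by an amount in $[0,1]$. If the $X_i$ are independent, and the $\xi_i$ are further independent Bernoulli$(1/2)$ variables, then*
$$
\log\mathbb Ee^{f(X_1,\dots,X_N)}\le\mathbb Ef(\xi_1X_1,\dots,\xi_NX_N).
$$

*Proof.* For $N=1$, put $Z=f(0)-f(X_1)\in[0,1]$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$
\log\mathbb Ee^{f(X_1)}\le f(0)-\tfrac12\mathbb EZ=\mathbb Ef(\xi_1X_1).
$$
In general, apply this to the last coordinate. The function $\mathbb Ef(\cdot,\xi_NX_N)$ satisfies the same hypothesis, so the claim follows by induction. ∎

The next lemma is the form of random deletion needed for chaining.

**Lemma A.3.** *Let $\mathcal T$ be an increasing family of subsets of $[N]$, and let $M\ge1$. For each $T\in\mathcal T$, let $c(T)\in\mathbb R^N$ be supported on $T$ with $\|c(T)\|_2^2\le R$. Then there is an upper semicontinuous function $G:\mathbb R^N\to(0,\infty)$ with the following properties.*

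*(a) Under Condition 2.1, $\mathbb EG(\varepsilon)\le\exp\{(M^2+300)R\}$.*

*(b) Let $v=(r+r')/2$. Suppose that $c(T)^\top v\ge\mu$ for all $T\in\mathcal T$, and that $|v_i|\le M$ for all $i$ outside a set $O$. Then*
$$
\sqrt{G(r)G(r')}\ge2^\mu\,\mathbb P^*(T_{1/2}\setminus O\in\mathcal T).
$$

*(c) If $r$ is obtained from $r'$ by changing at most $\nu$ coordinates without increasing their absolute values, then $G(r)\le e^{6\nu}G(r')$.*

*Proof.* Set $c(T)=0$ for $T\notin\mathcal T$. Run the process $T(s)=T_{e^{-s}}$ for $0\le s\le s_0=\log2$. It deletes each index at rate one and ends at $T_{1/2}$. If $i$ is deleted, let $T^i$ be the state just before its deletion. Define
$$
\bar c_i=\int_0^{s_0}c_i(T(s))\,ds,\qquad\omega_i^2=\int_0^{s_0}c_i(T(s))^2\,ds,
$$
and put $b_i=c_i(T^i)$ if $i$ is deleted and $b_i=0$ otherwise. Then $|\bar c_i|\le\int_0^{s_0}|c_i(T(s))|\,ds\le\omega_i$ and $\sum_i\omega_i^2\le R$.

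Let $\chi(x)=x$ for $|x|<1$ and $\chi(x)=5$ otherwise. Set
$$
G(r)=\mathbb E^*\prod_{i=1}^NG_i(r_i),\qquad G_i(x)=e^{M^2\omega_i^2+\chi(\bar c_ix)}\,(1+b_i^2x^2/2).
$$
The integrand is upper semicontinuous and locally bounded, so $G$ is upper semicontinuous by Fatou's lemma. Part (c) follows from $-1\le\chi\le5$.

For any $h_i(T)\ge0$, consider the process that deletes $i\in T$ at rate $1+h_i(T)$. By the likelihood formula for finite Markov chains, its law on $[0,s_0]$ has density
$$
\Lambda_h=\prod_{i\text{ deleted}}\big(1+h_i(T^i)\big)\,\exp\Big\{-\int_0^{s_0}\sum_{i\in T(s)}h_i(T(s))\,ds\Big\}
$$
with respect to the original process. In particular, $\mathbb E^*\Lambda_h=1$.

*Proof of (a).* Since $e^{\chi(x)}\le\min\{e^5,\ 1+x+e^5x^2\}$, the expectation over $\varepsilon_i$ satisfies
$$
\mathbb E\,G_i(\varepsilon_i)\le e^{M^2\omega_i^2}(1+e^5\omega_i^2+e^5b_i^2)\le e^{(M^2+e^5)\omega_i^2}(1+e^5b_i^2).
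$$
Taking $h_i(T)=e^5c_i(T)^2$ gives $\mathbb E^*\prod_i(1+e^5b_i^2)\le\exp(e^5R)$. Part (a) follows by independence, because $2e^5<300$.

*Proof of (b).* Take $h_i(T)=\big(c_i(T)v_i-1-M|c_i(T)|\big)_+$. This vanishes for $i\notin O$. Under the new law, the indices outside $O$ are therefore still deleted independently at rate one. Since $\mathcal T$ is increasing,
$$
\mathbb E^*\big[\Lambda_h1\{T(s_0)\in\mathcal T\}\big]\ge\mathbb P^*(T_{1/2}\setminus O\in\mathcal T).\tag{A.3}
$$
On the event $T(s_0)\in\mathcal T$, all earlier states belong to $\mathcal T$. Hence, on that event,
$$
2^\mu\Lambda_h\le\prod_{i=1}^N\exp\Big\{\int_0^{s_0}\big(c_i(T(s))v_i-h_i(T(s))\big)ds\Big\}\max\{1,|b_iv_i|\}.
$$
The integrand equals $\min\{c_iv_i,\ 1+M|c_i|\}$, so the integral is at most
$$
\min\{\bar c_iv_i,\ 1+M\omega_i\}\le M^2\omega_i^2+\min\{\bar c_iv_i,2\}\le M^2\omega_i^2+\tfrac12\{\chi(\bar c_ir_i)+\chi(\bar c_ir_i')\}.
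$$
For the last step, either both arguments of $\chi$ lie in $(-1,1)$, or the two values sum to at least $4$. Also,
$$
\max\{1,b_i^2v_i^2\}\le(1+b_i^2r_i^2/2)(1+b_i^2r_i'^2/2).
$$
Thus $2^\mu\Lambda_h\le\prod_i\sqrt{G_i(r_i)G_i(r_i')}$ on the event in (A.3). The Cauchy–Schwarz inequality gives (b). ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 2.1

Both parts are proved by induction on $|T|$. We drop the argument $T$ from $c_i$ and $w_i$.

*Proof of (i).* The Cauchy–Schwarz inequality for the vectors $(1+x,1)$ and $(1,1+x')$ gives
$$
\sqrt{q(x)q(x')}\ge1+(x+x')/2.
$$
Let $v=(r+r')/2\in\mathcal C$. The first-order condition for $w(T)$ gives $\sum_{i\in T}c_iv_i\ge\sum_{i\in T}c_iw_i$. Suppose that $F_{T\setminus\{i\}}(r)F_{T\setminus\{i\}}(r')\ge1$ for all $i\in T$. By Cauchy–Schwarz again,
$$
\sqrt{F_T(r)F_T(r')}\ge\frac{\sum_{i\in T}\sqrt{q(c_ir_i)q(c_ir_i')}}{\sum_{i\in T}(1+c_iw_i)}\ge\frac{\sum_{i\in T}(1+c_iv_i)}{\sum_{i\in T}(1+c_iw_i)}\ge1 .
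$$

*Proof of (ii).* Put $\lambda=1+\tau^2/2$ and $\lambda_i=1+c_i^2/2\le\lambda$. The identity $x\psi_\tau(x)=\ell_\tau(x)+\psi_\tau(x)^2/2$ shows that the denominator in (2.2) equals $\sum_{i\in T}\lambda_i+H(T)$. Define
$$
\zeta_T=\mathbb E^*\exp\Big\{-\frac1\lambda\int_0^\infty H(T\cap T_{e^{-s}})\,ds\Big\}.
$$
Then $\zeta_\emptyset=1$, and $\zeta_{[N]}$ is the right side of (2.3). Since $H$ is increasing, $\zeta_{T\setminus\{i\}}\ge\zeta_T$.

The first deletion from $T$ occurs at an exponential time with rate $|T|$ and removes a uniformly chosen index. Conditioning on it gives $\{|T|+H(T)/\lambda\}\zeta_T=\sum_{i\in T}\zeta_{T\setminus\{i\}}$. Therefore
$$
H(T)\zeta_T=\lambda\sum_{i\in T}(\zeta_{T\setminus\{i\}}-\zeta_T)\ge\sum_{i\in T}\lambda_i(\zeta_{T\setminus\{i\}}-\zeta_T).\tag{B.1}
$$
The polynomial $F_{T\setminus\{i\}}$ does not involve the $i$th coordinate, and $\mathbb Eq(c_i\varepsilon_i)\le\lambda_i$. If $\mathbb EF_{T\setminus\{i\}}(\varepsilon)\le\zeta_{T\setminus\{i\}}$ for all $i\in T$, then independence and (B.1) yield
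$$
\mathbb EF_T(\varepsilon)\le\frac{\sum_{i\in T}\lambda_i\zeta_{T\setminus\{i\}}}{\sum_{i\in T}\lambda_i+H(T)}\le\zeta_T .\qquad∎
$$

### B.2 Proof of Theorem 2.2

Suppose that $f$ and $f'$ are both retained and $Lf-Lf'>2\rho$. The vectors $(Y_i-f'(X_i))_i$ and $(f(X_i)-Y_i)_i$ have their average in $\mathcal C_\rho$, and $F<1$ at both. This contradicts Theorem 2.1(i).

The retained values of $L$ therefore span an interval of length at most $2\rho$. Its endpoints are semicontinuous in $Y$, so $\hat L$ is measurable. By Markov's inequality applied to $F(\varepsilon)$ and $F(-\varepsilon)$, the probability that $f^*$ is not retained is at most twice the right side of (2.3).

Put $s=\sqrt p$. Restricting the integral to $[s,1]$ bounds the right side of (2.3) by $\mathbb E^*\exp\{-\frac23aH(T_s)\}$. The definition of $K_p$ gives, for all real $x$,
$$
\min\{x^2/K_p^2,\ b\}\le\min\{x^2/K_p^2,\ \sqrt b\,|x|/K_p\}\le\tfrac a3\min\{x^2,|x|\}\le\tfrac23a\,\ell_1(x).
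$$
Given $T_s$, each of its elements belongs to $T_p$ independently with probability $s$. Also, $1-s+se^{-y}\ge e^{-\min\{y,b\}}$ for $y\ge0$. Hence, for every $v\in\mathcal C_\rho$,
$$
\mathbb E^*\big[e^{-D_{T_p}(\rho)/K_p^2}\,\big|\,T_s\big]\ge\prod_{i\in T_s}\big(1-s+se^{-v_i^2/K_p^2}\big)\ge\exp\Big\{-\tfrac23a\sum_{i\in T_s}\ell_1(v_i)\Big\}.
$$
Taking the supremum over $v$ and then the expectation proves (2.4).

For $K\ge1$, replacing $f$ by $f'+(f-f')/K\in\mathcal F$ shows that $D_T(K\rho)\ge K^2D_T(\rho)$. Applying (2.4) at radius $K_p\rho$ and then (2.1) proves (2.5). ∎

### B.3 Proof of Theorem 2.3

By (2.1) and (A.1), $D_T(\rho)\ge t/5$ whenever $T$ indexes a regular design. The map $T\mapsto D_T(\rho)$ is increasing, and superadditive over disjoint sets. Therefore
$$
D_T(\rho)\ge t\,\kappa(T)/5.\tag{B.2}
$$
Apply (2.4) with $p=1/4$. On the event of Lemma A.1, the conditional error probability is at most $2e^{-c_0kt}$. This is at most $\alpha^3$ when $k$ is a large enough absolute constant. ∎

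## Appendix C. Proof of Theorem 3.1

Rescale the norm so that $\rho=1$, and let $\|\cdot\|_*$ be the dual norm. Take $k=\lceil C\log^2n\rceil$ with $C$ large. We use two disjoint samples, and within this proof $N=32nk$ denotes the size of each. Choosing $C$ large makes $k/\log^2N$ exceed any prescribed absolute constant, uniformly in $n\ge2$. Put $\nu=\lceil6t\rceil$, so that $e^{1-\nu}\le\alpha^5$.

Define the information matrix for $\beta$ by
$$
\beta^\top\mathcal I_T\beta=\min_\gamma\sum_{i\in T}\{X_i^\top(\beta,\gamma)\}^2 .
$$
Equivalently, $\mathcal I_T=\tilde X_T^\top\tilde X_T$, where $\tilde X_T$ consists of the target columns on $T$ after the nuisance columns are projected out. We use three properties.

**(I1)** $\mathcal I_{T\cup T'}\succeq\mathcal I_T+\mathcal I_{T'}$ for disjoint $T$ and $T'$.

**(I2)** $\mathcal I_{T\cup\{i\}}-\mathcal I_T$ is positive semidefinite with rank at most one. Indeed, if $\gamma_T(\beta)$ is a linear choice of minimizer, its quadratic form is at most $\{X_i^\top(\beta,\gamma_T(\beta))\}^2$.

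**(I3)** For $c=\tilde X_Ty$, we have $\|c\|_2^2=y^\top\mathcal I_Ty$ and $\sum_{i\in T}c_iX_i^\top(\beta,\gamma)=y^\top\mathcal I_T\beta$ for all $(\beta,\gamma)$.

**Step 1 (Single contrasts).** Let $\|u\|_*\le1$. On a regular design, radius one is attainable for $u^\top\beta^*$ under Gaussian errors. By (B.2) and homogeneity, $D_T(1/4)\ge t\,\kappa(T)/80$ for this functional. The lower bound does not depend on $u$.

Suppose that the event of Lemma A.1 holds for both samples. Then Theorem 2.2 provides, from either sample and for every such $u$, an estimator $\hat L_u$ with
$$
\mathbb P\big(|\hat L_u-u^\top\beta^*|>1/4\big)\le2e^{-c_0kt}.\tag{C.1}
$$

**Step 2 (A reference geometry).** For a covariance matrix $V$, define
$$
W(V)=\mathbb E\|V^{1/2}g\|+\sqrt t\sup_{\|u\|_*\le1}(u^\top Vu)^{1/2}.
$$
This quantity is monotone and subadditive in $V$, and does not depend on the basis.

Fix a regular design and write $\mathcal I=\mathcal I_{[n]}$. In the submodel $\gamma=\gamma_{[n]}(\beta)$, give $\beta$ the prior $\mathcal N(0,s^{-1}I)$. Anderson's inequality, applied to the posterior, yields
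$$
\mathbb P\big(\|(\mathcal I+sI)^{-1/2}g\|>1\big)\le\alpha .
$$
Letting $s\to0$ shows that $\mathcal I$ is nonsingular, so $d\le n$ by (I2). It also shows that $V=\mathcal I^{-1}$ satisfies $\mathbb P(\|V^{1/2}g\|>1)\le\alpha$. By (A.1), $u^\top Vu\le5/t$ when $\|u\|_*\le1$. Gaussian concentration about the median then gives $W(V)\le C$.

By John's theorem, there is a basis in which $\|x\|\le\|x\|_2\le\sqrt d\,\|x\|$. In that basis put $V_0=I/(4n)$. Since $d,t\le n$,
$$
W(V_0)\le1,\qquad x^\top V_0^{-1}x\le4n^2\|x\|^2.
$$
Let $V'$ be distributed as $V+V_0$, conditionally on the design being regular. It is bounded, and $W(V')\le C$. Consider the function
$$
\Sigma\mapsto\mathbb E\log\det(\Sigma+V')-\tfrac12\log\det\Sigma
$$
on positive definite matrices. Since $V'\succeq V_0$, it tends to infinity if an eigenvalue of $\Sigma$ tends to $0$ or $\infty$. It therefore has a minimizer, which is a barycenter for the divergence studied by Sra (2016). The first-order condition is $\mathbb E(\Sigma+V')^{-1}=\Sigma^{-1}/2$.

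From now on, use a basis in which $\Sigma=I$. The matrix $Z=I-(I+V')^{-1}$ satisfies $\mathbb EZ=I/2$ and $Z^2\preceq Z\preceq V'$. By Jensen's inequality, $W(I)\le2\,\mathbb EW(Z^2)\le C$. Moreover, $I/2=\mathbb E(I+V')^{-1}\preceq(I+V_0)^{-1}$, so $V_0\preceq I$. We have obtained
$$
\mathbb E\|g\|\le C,\qquad\|u\|_2\le C\|u\|_*/\sqrt t,\qquad\|x\|_2\le2n\|x\|.\tag{C.2}
$$

Let $\phi(A)=I-(I+A)^{-1}$ for $A\succeq0$. This map is monotone, with $0\preceq\phi(A)\preceq I$ and $\phi(A)\preceq A$. On a regular design, $\phi(\mathcal I)=(I+V)^{-1}\succeq(I+V+V_0)^{-1}$. Together with (A.2), this gives
$$
\mathbb E\,\phi(\mathcal I_{T_{1/8}\cap B_j})\succeq\tfrac12(1-\alpha)^2I\succeq\tfrac14I,\tag{C.3}
$$
where the expectation is over the design and the multipliers.

**Step 3 (Few directions lack information).** Steps 3 to 6 concern the first sample. Define
$$
Q=\sum_{j=1}^k\mathbb E^*\phi(\mathcal I_{T_{1/4}\cap B_j}),\qquad f(X_1,\dots,X_N)=\operatorname{tr}\big(\tfrac k8I-Q\big)_+ .
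$$
Replacing one $X_i$ by zero affects only its own block. By (I2), it decreases $\phi(\mathcal I_{T\cap B_j})$ by a positive semidefinite matrix of rank at most one and norm at most one. It therefore decreases $Q$ by a positive semidefinite matrix of trace at most one.

The formula $\operatorname{tr}A_+=\max_{0\preceq A'\preceq I}\operatorname{tr}(A'A)$ now shows that $f$ satisfies the hypothesis of Lemma A.2. It also shows that $A\mapsto\operatorname{tr}A_+$ is convex. By Lemma A.2, Jensen's inequality, (C.3) and (R3),
$$
\log\mathbb Ee^f\le\mathbb E\operatorname{tr}\Big(\tfrac k8I-\sum_j\phi(\mathcal I_{T_{1/8}\cap B_j})\Big)_+\le\frac{kd}8\,de^{-k/32}\le1 .
$$
Hence $f\le\nu$ with probability at least $1-\alpha^5$.

Fix a design for which $f\le\nu$ and both events of Step 1 hold. The excluded designs have probability at most $\alpha^5+2e^{-c_0kt}\le\alpha^3$. All probabilities below are conditional on this design.

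Let $P$ be the orthogonal projection on the eigenvectors of $Q$ with eigenvalue less than $k/16$. Each of them contributes more than $k/16\ge1$ to $f$, so $\operatorname{rank}P\le\nu$. Also, $Q+kP\succeq(k/16)I$. Define the increasing family
$$
\mathcal T=\{T\subseteq[N]:\ \mathcal I_T+kP\succeq(k/32)I\}.
$$
Apply (R3) under $\mathbb P^*$ to the $k$ matrices $\phi(\mathcal I_{T_{1/4}\cap B_j})$ and $k$ copies of $P$. With (I1), this gives
$$
\mathbb P^*(T_{1/4}\notin\mathcal T)\le de^{-k/128}\le1/8.\tag{C.4}
$$

**Step 4 (Deleting the outliers of two residual vectors).** Consider the increasing family
$$
\mathcal B=\{O\subseteq[N]:\ \mathbb P^*(T_{1/2}\setminus O\in\mathcal T)<1/2\}.
$$
If $O$ is uniformly random, then $T_{1/2}\setminus O$ has the law of $T_{1/4}$. By (C.4) and Markov's inequality, $O\in\mathcal B$ with probability at most $1/4$.

Let $\mathcal S$ be the family given by (R2). Its members are nonempty. Let $\mathcal A$ consist of all sets $A\subseteq S$ with $S\in\mathcal S$ and $|A|\ge|S|/2$, and put $M=4K_0\log N$. Since $e/M^2\le(2K_0\log N)^{-2}$,
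$$
\sum_{A\in\mathcal A}(e/M^2)^{|A|}\le\sum_{S\in\mathcal S}2^{|S|}(2K_0\log N)^{-|S|}\le1/2.\tag{C.5}
$$

Write $O(r)=\{i:|r_i|\ge M\}$, and call $r$ *tame* if $O(r)$ contains no member of $\mathcal A$. If $O(r)\cup O(r')\in\mathcal B$, then this union contains some $S\in\mathcal S$, and one of the two sets contains at least half of $S$. Consequently,
$$
r,r'\text{ tame}\quad\Longrightarrow\quad\mathbb P^*\big(T_{1/2}\setminus(O(r)\cup O(r'))\in\mathcal T\big)\ge1/2.\tag{C.6}
$$

Let $E$ be the union of a maximal collection of disjoint members of $\mathcal A$ contained in $O(\varepsilon)$. Then $O(\varepsilon)\setminus E$ contains no member of $\mathcal A$. Indices belong to $O(\varepsilon)$ independently, each with probability at most $M^{-2}$. Summing over all disjoint collections and using (C.5),
$$
\mathbb Ee^{|E|}\le\prod_{A\in\mathcal A}\big\{1+(e/M^2)^{|A|}\big\}\le e^{1/2},\qquad\text{so}\qquad\mathbb P(|E|>\nu)\le\alpha^5.\tag{C.7}
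$$

**Step 5 (Chaining).** Let $\eta>0$ be an absolute constant, to be chosen below. We take $k$ large enough that $32(M^2+300)/k\le\eta^2$.

For $z\in\mathbb R^d$ and $T\in\mathcal T$, put $y=(\mathcal I_T+kP)^{-1}z$ and $c(T)=\tilde X_Ty$, extended by zero outside $T$. By (I3),
$$
\|c(T)\|_2^2+k\|Py\|_2^2=z^\top y\le32\|z\|_2^2/k .
$$
Moreover, for every parameter vector $(\Delta,\gamma)$,
$$
\sum_ic_i(T)X_i^\top(\Delta,\gamma)=z^\top\Delta-k\,y^\top P\Delta\ge z^\top\Delta-6\|z\|_2\|P\Delta\|_2.\tag{C.8}
$$
Let $G_z$ be the function that Lemma A.3 associates with these weights. Then $\mathbb EG_z(\pm\varepsilon)\le\exp(\eta^2\|z\|_2^2)$.

Choose a finite subset $\mathcal N$ of the dual unit ball such that $\|x\|\le2\max_{u\in\mathcal N}u^\top x$ for all $x$. Take the sets $\mathcal N_\ell$ from (R1). Let $\ell_0$ be the least integer with $2^{\ell_0}\ge\nu$, let $\ell_1\ge\ell_0$ satisfy $\mathcal N_{\ell_1}=\mathcal N$, and redefine $\mathcal N_{\ell_0-1}=\{0\}$.

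For $\ell_0\le\ell\le\ell_1$, call the nonzero elements of $\mathcal N_\ell-\mathcal N_{\ell-1}$ the *links of level $\ell$*. There are at most $\frac12\exp(2\cdot2^\ell)$ of them. Taking successive nearest points, and using (R1), (C.2) and $2^{\ell_0}\le14t$, we can write every $u\in\mathcal N$ as
$$
u=\sum_{\ell=\ell_0}^{\ell_1}a_\ell,\qquad\sum_{\ell=\ell_0}^{\ell_1}2^{\ell/2}\|a_\ell\|_2\le C,\tag{C.9}
$$
where each $a_\ell$ is zero or a link of level $\ell$.

To a link $a$ of level $\ell$, attach $z=2^{\ell/2}a/(\eta\|a\|_2)$, so that $\mathbb EG_z(\pm\varepsilon)\le\exp(2^\ell)$. By Markov's inequality and a union bound,
$$
G_z(\pm\varepsilon)<\exp(4\cdot2^\ell)\quad\text{for all links and both signs},\tag{C.10}
$$
except with probability at most $\sum_{\ell\ge\ell_0}\exp(-2^\ell)\le2e^{-\nu}\le\alpha^5$.

Let $\mathcal G$ be the set of tame vectors $r$ such that $G_z(\pm r)<\exp(10\cdot2^\ell)$ for all links and both signs. This set is open and symmetric. Writing $X$ for the design matrix, we claim that
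$$
r,r'\in\mathcal G,\quad r-r'=X(\Delta,\gamma),\quad\|P\Delta\|_2\le\eta\qquad\Longrightarrow\qquad\|\Delta\|\le1/6.\tag{C.11}
$$

Apply Lemma A.3(b) to $r$ and $-r'$, with $O=O(r)\cup O(r')$. By (C.8), we may take $\mu=(z^\top\Delta-6\eta\|z\|_2)/2$. By (C.6), $2^{\mu-1}\le\exp(10\cdot2^\ell)$, so $\mu\le16\cdot2^\ell$. Hence
$$
a^\top\Delta\le38\,\eta\,2^{\ell/2}\|a\|_2
$$
for every link $a$ of level $\ell$. Summing along (C.9) gives $\|\Delta\|\le C_1\eta$, where $C_1$ depends on neither $\eta$ nor $k$. The choice $\eta=1/(6C_1)$ proves (C.11).

**Step 6 (A list of candidates).** Let $\mathcal O$ be the set of vectors $o\in\mathbb Z^N$ with at most $\nu$ nonzero entries and $\prod_{i:o_i\ne0}o_i^2\le(eN)^\nu$. Since $\sum_{j\in\mathbb Z\setminus\{0\}}j^{-2}<4$,
$$
|\mathcal O|\le(eN)^\nu\sum_{o\in\mathcal O}\ \prod_{i:o_i\ne0}o_i^{-2}\le\{eN(1+4N)\}^\nu .
$$

By Markov's inequality, $\prod_i(1+\varepsilon_i^2/N)\le e^\nu$ except with probability at most $\alpha^5$. Assume that this holds, together with $|E|\le\nu$ and (C.10). Let $o_i^*$ be $\varepsilon_i$ rounded toward zero for $i\in E$, and zero otherwise. Then $o^*\in\mathcal O$. The vector $\varepsilon-o^*$ is tame, because $O(\varepsilon-o^*)=O(\varepsilon)\setminus E$. By Lemma A.3(c) and $\nu\le2^{\ell_0}$, it follows that
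$$
\varepsilon-o^*\in\mathcal G.\tag{C.12}
$$

By (C.2), each coordinate functional has dual norm at most $2n$. Estimating these functionals by (C.1) gives $\tilde\beta$ with $\|\tilde\beta-\beta^*\|_2\le n^2$, except with probability at most $2de^{-c_0kt}\le\alpha^5$. In the range of $P$, cover the ball of radius $n^2$ about $P\tilde\beta$ by at most $(1+4n^2/\eta)^\nu$ open balls of radius $\eta/2$, translating a fixed cover.

For each ball $B$ of this cover and each $o\in\mathcal O$, consider the open set
$$
\{\theta=(\beta,\gamma):\ P\beta\in B,\ Y-o-X\theta\in\mathcal G\}.
$$
If it is nonempty, take its first point in a fixed countable dense set, and add the $\beta$-part to a list. The list is a measurable function of the first sample. Its length is at most $J=\exp(Ct\log N)$, where $C$ does not depend on $k$.

By (C.12), the set corresponding to $o^*$ and a ball containing $P\beta^*$ contains $\theta^*$. By (C.11), its entry $\beta^\circ$ in the list satisfies $\|\beta^\circ-\beta^*\|\le1/6$. Thus the list contains such an entry with probability at least $1-4\alpha^5$.

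**Step 7 (Selection).** We use a minimum distance rule, as in Yatracos (1985). For each pair $\beta,\beta'$ in the list, choose $u$ with $\|u\|_*\le1$ and $u^\top(\beta-\beta')=\|\beta-\beta'\|$. Compute $\hat L_u$ from the second sample, whose errors are independent of the list. By (C.1), all these estimates have error at most $1/4$, except with probability at most $2J^2e^{-c_0kt}\le\alpha^5$.

Let $\hat\beta$ minimize $\max_u|u^\top\beta-\hat L_u|$ over the list, with $\hat\beta=0$ if the list is empty. The criterion is at most $1/6+1/4=5/12$ at $\beta^\circ$, and hence also at $\hat\beta$. The functional chosen for the pair $(\hat\beta,\beta^\circ)$ gives $\|\hat\beta-\beta^\circ\|\le5/6$. Therefore $\|\hat\beta-\beta^*\|\le1$ with conditional probability at least $1-5\alpha^5\ge1-\alpha^3$.

The two samples together contain $64nk\le Cn\log^2n$ observations, and any further observations can be discarded. ∎
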